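# Projected Spectral Preconditioning Forces Symmetry on Nonconvex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral gradient methods are often constrained by following each step with a Euclidean projection, whereas their convergence theory calls for a backward step in the geometry of the preconditioner. We determine when this shortcut is legitimate. Let $C$ be a compact, connected, prox-regular set of $m\times n$ matrices, where $m\ge n\ge2$ and $m\ge4$. Neither convexity nor symmetry is assumed. Suppose that, for one bounded spectral preconditioner and every objective, the projected method has only stationary fixed points. We prove that $C$ is then a translate of a rotation invariant set whose singular values are described by a polytope with edges parallel to $e_i$ or $e_i\pm e_j$. On these sets the projection is the backward step of every such preconditioner. On all others, some strongly convex objective has an attracting nonstationary fixed point. For arbitrary closed sets, we show that a projection which computes the backward step of one analytic reference function is optimal in every orthogonally invariant norm.

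**AMS Subject Classification:** 49J52 · 90C26 · 15A60

## 1 Introduction

Muon and Scion [1, 2] transform the singular values of a gradient estimate before taking a step. When the weights must also satisfy a constraint, the simplest remedy is to project the result. This has been done for the spectral ball and the Stiefel manifold [3], and for the Frobenius sphere [4].

Oikonomidis et al. [5], extending [6], give a convergence theory for constrained spectral methods. Their algorithm returns to the feasible set by a *backward step*, which measures distance with the reference function that generates the preconditioner. They point out that a Euclidean projection can produce nonstationary fixed points [5, Remark 2.2]. Yet for four of the five matrix constraints in [5, Table 1], three of them nonconvex, the reference function drops out and the backward step is the Euclidean projection after all.

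This raises the question that we study: *on which constraint sets may the backward step be replaced by a projection?* All the examples just mentioned are orthogonally invariant, but the question involves no symmetry. Having the correct fixed points is a first-order condition, imposed at each point separately. We show that it nevertheless determines the global shape of the set.

**Contributions.** Our results are the following.

- We classify the compact, connected, prox-regular sets on which the projected method has only stationary fixed points (Theorem 3.2). Rotation invariance is part of the conclusion. Among compact connected manifolds, only translates of a single rotation orbit qualify (Corollary 3.3).
- On every other set in this class, the projected method can converge to a nonstationary point from a whole neighborhood, however small the stepsizes (Theorem 4.1).
- For arbitrary closed sets, if the projection is the backward step for one analytic reference function, then it is the backward step for all reference functions (Theorem 4.2).

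### 1.1 Related work

**Constrained spectral methods.** Besides the backward step of [5], one can obtain convergence on a manifold by projecting onto the tangent space before preconditioning, as in [7]. These approaches adapt the algorithm to the set. We keep the simplest algorithm and solve for the set.

**Nearest matrices.** Low-rank matrices and orthogonal matrices admit nearest points that are optimal in all invariant norms at once [8, 9]. Noferini and Poloni [10] recently gave criteria for this property: for general sets in terms of the Ky Fan norms, and further ones for affine subspaces and unitarily invariant sets. The reductions to singular values in [5, Theorem 3.5] and [11] assume an invariant constraint. We derive the invariance, and an explicit list of sets, from a local condition involving a single preconditioner.

**The vector setting.** Kruglyak and Setterqvist [12] characterized the compact convex subsets of $\mathbb R^n$ that admit a common nearest point for all symmetric norms. These are the polytopes with edge directions $e_i$ and $e_i\pm e_j$, known as bisubmodular polytopes [13]. The sufficiency part of our classification combines this known mechanism with Mirsky's inequality. The necessity part has no vector counterpart, because such polytopes need not have any symmetry. It is closer in spirit to the rigidity theorems of Gleason [14] and Thorbergsson [15], neither of which we use.

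### 1.2 Notation

Let $E=\mathbb R^{m\times n}$ with $m\ge n$, equipped with the Frobenius norm $\|\cdot\|$. The matrix units are $e_{ij}$, and $\sigma(G)$ lists the singular values in nonincreasing order. For an odd function $\varphi$ and an SVD $G=\sum_i\sigma_iu_iv_i^\top$, we write $\varphi(G)=\sum_i\varphi(\sigma_i)u_iv_i^\top$. The open unit ball of the spectral norm is $\mathbb U$. A function is *orthogonally invariant* if it depends only on $\sigma$. A set is *rotation invariant* if it is preserved by $X\mapsto UXV^\top$ for all $U\in SO(m)$ and $V\in SO(n)$. For a closed set $C$, we write $d$ for the Euclidean distance, $P$ for the Euclidean projection and $N(X)$ for the limiting normal cone. Derivatives are denoted by $\mathrm D$ and weak majorization by $\prec_w$.

## 2 Problem formulation and the projected algorithm

We consider the minimization of $f\in\mathcal C^1(E)$ over a closed set $C$. Our reference functions are the spectral anisotropic ones with bounded domain from [5], up to scaling.

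**Assumption 2.1.** $\Phi(X)=\sum_ih(\sigma_i(X))$, where $h$ is lsc, even and strongly convex with $h(0)=0$. Moreover, $\operatorname{int}\operatorname{dom}h=(-1,1)$, $h$ is $\mathcal C^1$ on this interval, and $h'(t)\to\infty$ as $t\uparrow1$.

The function $\psi=(h^*)'=(h')^{-1}$ is then an odd, increasing, Lipschitz homeomorphism of $\mathbb R$ onto $(-1,1)$. By [5, Lemma 3.1], the preconditioner $\nabla\Phi^*(G)=\psi(G)$ is a homeomorphism of $E$ onto $\mathbb U$, with inverse $\nabla\Phi$. The main examples are $\psi(t)=t/(\varepsilon^\kappa+|t|^\kappa)^{1/\kappa}$ with $\varepsilon>0$ and $\kappa\ge1$.

Given $X^k\in C$ and a gradient estimate $G^k$, the forward step is $Y^k=X^k-\gamma_k\psi(G^k)$. The method of [5] continues with
$$X^{k+1}\in\operatorname*{argmin}_{X\in C}\ \Phi\big((X-Y^k)/\gamma_k\big),\tag{2.1}$$
and the projected method with
$$X^{k+1}\in P(Y^k).\tag{2.2}$$

**Assumption 2.2.** We have $n\ge2$ and $m\ge4$. The set $C$ is nonempty, compact, connected and prox-regular.

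For a compact set, prox-regularity means positive reach: all sufficiently close points have a unique projection. Convex sets and $\mathcal C^2$ submanifolds are examples. We fix $\rho>0$ smaller than the reach.

Take $G^k=\nabla f(X^k)$ and $\gamma_k\le\rho/\sqrt n$. Then $X$ is a fixed point of the projected method exactly when $-\psi(\nabla f(X))\in N(X)$. It is stationary when $-\nabla f(X)\in N(X)$. Thus fixed points are stationary for every $f$ if and only if the following holds.

**Definition 2.3.** $C$ is *compatible* with $h$ if, for all $X\in C$ and $G\in E$,
$$\psi(G)\in N(X)\ \Longrightarrow\ G\in N(X).$$

## 3 Constraint sets with a Euclidean backward step

Let $W$ be the group of signed permutations of $\mathbb R^n$. When $m=n$, we allow only an even number of sign changes.

**Definition 3.1.** A nonempty convex polytope $Q\subset\mathbb R^n$ is *admissible* if each of its edges is parallel to some $e_i$ or $e_i\pm e_j$, and each $wQ$, $w\in W$, is equal to or disjoint from $Q$. We set
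$$C_Q=\{U\operatorname{Diag}(x)V^\top: x\in Q,\ U\in SO(m),\ V\in SO(n)\}.$$

Every $C_Q$ is compact, connected and prox-regular (Appendix C.1). Our main result is as follows.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, the following are equivalent.*

1. *$C$ is compatible with the given function $h$.*
2. *$C=X_0+C_Q$ for a matrix $X_0$ and an admissible polytope $Q$.*
3. *For every $Y\in E$, each $X\in P(Y)$ is a nearest point of $C$ in every orthogonally invariant norm.*
4. *For every reference function satisfying Assumption 2.1, every $\gamma_k>0$ and every $Y^k\in C+\gamma_k\mathbb U$, the steps (2.1) and (2.2) have the same solutions.*

The implication (1)⇒(2) is proved in Appendix B and the others in Appendix C. By (4), the stochastic guarantees [5, Theorems 4.3 and 4.5] apply to the projected method on every set on which its fixed points are correct.

**Corollary 3.3.** *Let $n\ge2$ and $m\ge4$. A compact connected $\mathcal C^2$ submanifold of $E$ without boundary is compatible with $h$ if and only if it equals $X_0+C_{\{a\}}$ for some $X_0\in E$ and $a\in\mathbb R^n$.*

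**Table 1.** Examples for $m>n$, with $0<\ell\le u$ and $t\ge n\ell$.

| Constraint | Compatible | Polytope $Q$, or obstruction |
|---|---|---|
| $\sigma(X)=a$, e.g. the Stiefel manifold | yes | $\{a\}$ |
| $\ell\le\sigma_i(X)\le u$ for all $i$ | yes | $[\ell,u]^n$ |
| Rank $k$, nonzero singular values in $[\ell,u]$ | yes | $[\ell,u]^k\times\{0\}^{n-k}$ |
| $\sigma_n(X)\ge\ell$ and $\sum_i\sigma_i(X)=t$ | yes | simplex |
| Spectral ball, nuclear ball | yes | cube, cross-polytope |
| Frobenius ball or sphere | no | not polyhedral |
| Unit rows, or an entrywise box | no | no translate is rotation invariant |

**Remark 3.4** (Proof technique). The proof studies the residual $R(Y)=Y-P(Y)$, which is only Lipschitz. Compatibility forces $\mathrm DR$ to be block diagonal in the singular vectors of $R$. A signed sum over the branches of $R^{-1}$ then solves an overdetermined linear system, whose solutions we find explicitly. This yields a center of rotation on a set of positive measure. The remaining work propagates that center to all of $C$.

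**Remark 3.5** (Role of the hypotheses).

- *Compactness.* For $m=n$, the subspace of symmetric matrices is compatible but not rotation invariant.
- *Prox-regularity.* Remove a small off-center open spectral ball from the interior of a spectral ball. The resulting set satisfies (3) but not (2).
- *Connectedness.* Compatibility is local, so for disconnected sets the equivalence of (1) and (2) applies to each component.
- *Dimensions.* For $n=1$ every set is compatible. For $m=n=2$, split a matrix into a scaled rotation and a scaled reflection. The map $\psi$ multiplies the two parts by positive scalars, so all products of subsets of these two planes are compatible. We do not treat $m=3$; the bound $m\ge4$ is needed only in Lemma A.2.
- *Preconditioners.* The exact matrix sign and nonmonotone polynomials fall outside Assumption 2.1 and are not covered.

## 4 Incompatible and irregular constraints

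On the sets excluded by Theorem 3.2, the spurious fixed points can attract the iterates.

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, suppose that $C$ is not a translate of any $C_Q$, and put $c=\sqrt n/\rho$. There exist a strongly convex $f\in\mathcal C^1(E)$ and a nonstationary point $\bar X\in C$ with the following property. For all $X^0\in C$ in a neighborhood of $\bar X$ and all stepsizes $0<\gamma_k\le1/(2c)$, the projected method with exact gradients satisfies*
$$\|X^{k+1}-\bar X\|\le(1-c\gamma_k)\|X^k-\bar X\|.$$
*If $h'$ is locally Lipschitz, then $f$ can be taken Lipschitz smooth.*

The proof is in Appendix C.3. The theorem applies to the Frobenius sphere, whose stationarity is left unresolved at the end of [5, Section 4]. The failure there concerns general objectives. If $f$ is scale invariant, then $\langle\nabla f(X),X\rangle=0$, and a fixed point on the sphere must have $\nabla f(X)=0$.

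The spectral sphere and the rank constraint of [5, Table 1] do not satisfy Assumption 2.2. By Remark 3.5, symmetry can fail at this level of generality. However, one reference function still decides the question for all of them.

**Theorem 4.2.** *Let $C\subset E$ be any nonempty closed set, with $m\ge n\ge1$. Let $h$ satisfy Assumption 2.1 and be real analytic on $(0,1)$. Suppose that, for every $\gamma_k>0$ and $Y^k\in C+\gamma_k\mathbb U$, some Euclidean projection of $Y^k$ solves (2.1). Then statements (3) and (4) of Theorem 3.2 hold.*

All the examples after Assumption 2.1 satisfy the analyticity hypothesis. The proof is in Appendix D.

## Appendix A. Preliminaries and helper results

**Prox-regular sets.** Under Assumption 2.2, let $T=\{Y:d(Y)<\rho\}$. We use the following facts from [16, Theorem 4.8]. The map $P$ is Lipschitz on $T$, and $R=\mathrm{id}-P$ is the gradient of $d^2/2$. The cone $N(X)$ is the polar of the tangent cone, and $N$ has closed graph. For $X\in C$ and $\|G\|<\rho$, we have $G\in N(X)$ if and only if $P(X+G)=X$. Finally,
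$$\langle G,X'-X\rangle\le\tfrac1{2\rho}\|G\|\,\|X'-X\|^2\qquad(G\in N(X),\ X'\in C).\tag{A.1}$$

**Lipschitz maps.** We use Rademacher's theorem, the area formula, and the fact that the derivative of a Lipschitz map vanishes a.e. on its zero set.

**Lemma A.1.** *Let $\mathcal V$ be a locally Lipschitz vector field on an open set, and let $g$ be a locally Lipschitz map with $\mathrm Dg[\mathcal V]=0$ a.e. Then $g$ is constant on every integral curve of $\mathcal V$.*

*Proof.* The local flow maps are bi-Lipschitz and hence preserve null sets. By Fubini's theorem, for almost every initial point, $g$ has zero derivative along the curve at almost every time. Continuity extends the conclusion to all initial points. ∎

**Matrix analysis.** The tangent space at $G$ to its rotation orbit is
$$\mathcal T(G)=\{AG-GB: A,B\text{ skew-symmetric}\}.$$
Its orthogonal complement $\nu(G)$ consists of the $X$ for which $XG^\top$ and $X^\top G$ are symmetric. Equivalently, the matrices $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&G\\G^\top&0\end{smallmatrix}\right)$ commute. Thus $X\in\nu(G)$ if and only if $G\in\nu(X)$, and $\nu(G)\subset\nu(\varphi(G))$ for odd $\varphi$. Two such matrices can be made diagonal by the same pair of orthogonal matrices [17].

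Direct computation shows that $\mathcal T(\operatorname{Diag}a)$ is spanned by
$$e_{ij}+e_{ji}\ \ (a_i\ne a_j),\qquad e_{ij}-e_{ji}\ \ (a_i\ne-a_j),\qquad e_{li}\ \ (a_i\ne0),\tag{A.2}$$
where $i\ne j$ and $i,j\le n<l$.

Call $G$ *regular* if its singular values are distinct and nonzero. For regular $G$, the matrices $F_i(G)=u_iv_i^\top$ depend analytically on $G$, and they span $\nu(G)$. Moreover, $E$ is the orthogonal sum of $\nu(G)$ and the *blocks*
$$E_{ij}^\pm(G)=\mathbb R\,(u_iv_j^\top\pm u_jv_i^\top)\quad(i<j),\qquad E_i(G)=\{wv_i^\top:w\perp u_1,\dots,u_n\}.$$
The blocks $E_i$ are omitted when $m=n$. We write $E_\alpha,E_\beta$ for arbitrary blocks.

**Lemma A.2.** *Let $n\ge2$, $m\ge4$ and $H\in E\setminus\{0\}$. The set*
$$\Gamma_H=\{Y:\ Y,H\in\nu(G)\text{ for some }G\ne0\}$$
*is closed and semialgebraic, and has codimension at least two.*

*Proof.* The set is semialgebraic by definition, and normalizing $\|G\|=1$ shows that it is closed. Replacing $G$ by $\operatorname{sign}(G)$, we may assume that $G$ lies in the manifold $\mathcal P_k$ of partial isometries of some rank $k\ge1$. Since $\dim\nu(G)=mn-\dim\mathcal P_k$, it suffices to show that $\mathcal P_k\cap\nu(H)$ has codimension at least two in $\mathcal P_k$.

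The tangent space at $G$ to a smooth stratum of this intersection lies in $\mathcal T(G)$ and is orthogonal to $\mathcal T(H)$. It is therefore enough to prove $\dim(\mathcal T(G)\cap\mathcal T(H))\ge2$. Take $G=\operatorname{Diag}(1,\dots,1,0,\dots,0)$ and $H=\operatorname{Diag}a$, and use (A.2).

Suppose $k<n$. If $|a_i|\ne|a_j|$ for some $i\le k<j$, both $e_{ij}\pm e_{ji}$ are common directions. Otherwise all $|a_i|$ are equal and nonzero. Each such pair then gives one common direction, as does each $e_{l1}$ with $l>n$. The total is at least $k(n-k)+m-n\ge m-1$.

Suppose $k=n$, and put $a_l=0$ for $n<l\le m$. Each pair $\{i,j\}\subset\{1,\dots,m\}$ with $a_i+a_j\ne0$ gives a common direction. We may assume $a_1\ne0$. Each of the triples $\{1,2,3\}$, $\{1,2,4\}$, $\{1,3,4\}$ then contains such a pair. No pair lies in all three, so there are at least two. ∎

The next lemma is the source of the rigidity.

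**Lemma A.3.** *Let $m\ge3$ and $n\ge2$. Let $x$ be a locally integrable $E$-valued function on an open set of regular matrices. Suppose that, in the sense of distributions,*
$$\mathrm Dx[F_i]=0\quad\text{and}\quad\langle F_i,\mathrm Dx[\xi]\rangle=0\qquad(1\le i\le n,\ \xi\in E).$$
*Then, near each point, $x=X_0+\sum_ia_iF_i$ a.e. for some constants $X_0\in E$ and $a\in\mathbb R^n$.*

*Proof.* Use the factors $(U,V,\sigma)$ of the thin SVD as local coordinates. The first condition says that $x=x(U,V)$. In terms of differentials, the second says
$$u_i^\top(\mathrm dx)v_i=0\qquad(1\le i\le n).\tag{A.3}$$
This system is preserved by $x\mapsto O_1^\top x(O_1U,O_2V)O_2$ for rotations $O_1,O_2$. Averaging over rotations near the identity approximates $x$ in $L^1_{\rm loc}$ by smooth solutions. The asserted family is a finite-dimensional space of analytic functions, so it suffices to treat smooth $x$ locally.

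By (A.3), the function $c_j=u_j^\top xv_j$ satisfies
$$\mathrm dc_j=(xv_j)^\top\mathrm du_j+(x^\top u_j)^\top\mathrm dv_j.$$
Hence $c_j$ is locally a function of $(u_j,v_j)\in S^{m-1}\times S^{n-1}$. Its value and its two spherical gradients determine $xv_j$ and $x^\top u_j$. We may thus write
$$xv_j=p_j(u_j,v_j),\qquad x^\top u_j=q_j(u_j,v_j).$$

Fix $V$ and $i\ne j$. Let $L$ be the derivative of $p_j$ with respect to $u_j$. By (A.3), $L$ maps $u_j^\perp$ into itself. For orthonormal pairs $(u_i,u_j)$ near the base point, we have
$$u_i^\top p_j(u_j,v_j)=q_i(u_i,v_i)^\top v_j.$$
Differentiating in $u_j$ along $w\perp u_i,u_j$ gives $u_i^\top Lw=0$. So every $u_i$ in an open subset of the unit sphere of $u_j^\perp$ is an eigenvector of $L^\top$. It follows that $L$ is a scalar $a_j$.

For fixed $V$ we now have $\mathrm dp_j=a_j\,\mathrm du_j$, and hence $\mathrm da_j\wedge\mathrm du_j=0$. Since $m-1\ge2$, the scalar $a_j$ does not depend on $u_j$. Therefore $p_j=w_j(v_j)+a_j(v_j)u_j$, and
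$$x=\sum_jp_jv_j^\top=X_0(V)+\sum_ja_j(v_j)u_jv_j^\top .$$
Substitution in (A.3) gives $u_i^\top(\mathrm dX_0)v_i+\mathrm da_i=0$. Here $u_i$ ranges over an open subset of the sphere, which lies in no affine hyperplane. Thus $\mathrm da_i=0$ and $(\mathrm dX_0)v_i=0$ for every $i$, so $a$ and $X_0$ are constant. ∎

**Signed singular values and majorization.** Put $\hat\sigma=\sigma$ if $m>n$. If $m=n$, obtain $\hat\sigma(X)$ by multiplying $\sigma_n(X)$ by the sign of $\det X$. The map $\hat\sigma$ is continuous and constant on rotation orbits. Every $X$ lies in the orbit of $\operatorname{Diag}\hat\sigma(X)$, and the diagonal matrices in the orbit of $\operatorname{Diag}x$ are the $\operatorname{Diag}(wx)$ with $w\in W$. Moreover,
$$|\hat\sigma(Y)-\hat\sigma(X)|\prec_w\sigma(Y-X).\tag{A.4}$$
This is Mirsky's inequality [8] unless $m=n$ and $\det X\det Y<0$. In that case, split the segment $[X,Y]$ at a singular matrix and add Mirsky's inequalities for the two pieces in each Ky Fan norm.

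For nonnegative vectors, $a\prec_wb$ is equivalent to each of the following [18]:

- $\sum_i(a_i-t)_+\le\sum_i(b_i-t)_+$ for all $t\ge0$;
- $a$ is a convex combination of signed permutations of $b$.

By the second description, an absolutely symmetric, strictly convex function is no larger at $a$ than at $b$. If the two values are equal and finite, then $a$ is a permutation of $b$.

## Appendix B. From compatibility to symmetry

Throughout this appendix, Assumptions 2.1 and 2.2 hold and $C$ is compatible with $h$. We write
$$\Omega=\{Y\in T:R(Y)\text{ is regular}\}.$$

### B.1 The derivative of the projection

**Lemma B.1.** *If $G\in N(X)$ and $\varphi$ is odd, then $\varphi(G)\in\operatorname{span}N(X)$. Consequently, at every differentiability point $Y\in T$, the self-adjoint map $\mathrm DP(Y)$ annihilates $\varphi(R(Y))$.*

*Proof.* The graph $\mathcal N$ of $N$ is homeomorphic to $T$ through $(X,G)\mapsto X+\rho G/(1+\|G\|)$. It is thus a connected topological manifold. By compatibility, $(X,G)\mapsto(X,\psi^{-1}(G))$ is a continuous injection of the open subset $\mathcal N\cap(C\times\mathbb U)$ into $\mathcal N$. Its image is
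$$\{(X,G)\in\mathcal N:(X,\psi(G))\in\mathcal N\}.$$
This nonempty set is closed by continuity and open by invariance of domain. Hence $\psi(N(X))\subset N(X)$ for all $X$.

Write $G=\sum_js_jG_j$, where the $s_j>0$ are the distinct nonzero singular values and the $G_j$ are the corresponding partial isometries. Then $\sum_j\psi(ts_j)G_j\in N(X)$ for all $t>0$. It suffices to show that the functions $t\mapsto\psi(ts_j)$ are linearly independent.

Suppose $\sum_jc_j\psi(ts_j)\equiv0$. The function $\omega(\tau)=\frac{\mathrm d}{\mathrm d\tau}\psi(e^\tau)$ is nonnegative with integral one, and $\sum_jc_j\omega(\tau+\log s_j)=0$ a.e. The Fourier transform of $\omega$ is nonzero near the origin. Therefore $\sum_jc_js_j^{\mathrm i\xi}=0$ for all small real $\xi$, which forces $c=0$.

Finally, $\mathrm DP(Y)=I-\nabla^2(d^2/2)(Y)$ is self-adjoint. Its range is a linear space of tangent vectors to $C$ at $P(Y)$, and is therefore orthogonal to $N(P(Y))$. ∎

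**Lemma B.2.** *At every differentiability point $Y\in\Omega$, the map $\mathrm DR(Y)$ is the identity on $\nu(R(Y))$ and preserves each block $E_\beta(R(Y))$.*

*Proof.* The first assertion follows from Lemma B.1. Let $p$ be an odd polynomial, and let $\Theta$ be the polynomial on $E$ with $\Theta(0)=0$ and $\nabla\Theta(G)=p(G)$. By Lemma B.1, $\nabla(\Theta\circ R)=p(R)$ a.e., and hence everywhere. The derivative $\nabla^2\Theta(R)\,\mathrm DR$ of this gradient is self-adjoint, so its two self-adjoint factors commute.

Let $s=\sigma(R(Y))$. On $F_i$, $E_{ij}^\pm$ and $E_i$, the map $\nabla^2\Theta(R(Y))$ has the respective eigenvalues
$$p'(s_i),\qquad\frac{p(s_i)\mp p(s_j)}{s_i\mp s_j},\qquad\frac{p(s_i)}{s_i}.$$
The values and derivatives of $p$ at the $s_i$ can be prescribed freely, so these are pairwise distinct functionals of $p$. Each block is thus a joint eigenspace, and $\mathrm DR(Y)$ preserves it. ∎

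**Lemma B.3.** *Let $\Delta=\{t\in\mathbb R^n:t_1>\dots>t_n>0,\ \|t\|<\rho\}$. For $Y\in\Omega$,*
$$\sum_it_iF_i(R(Y))\in N(P(Y))\qquad\text{for all }t\in\Delta.\tag{B.1}$$
*Moreover, $\Omega$ has finitely many components, and in each of them $\det\mathrm DR\ne0$ on a set of positive measure.*

*Proof.* By Lemmas A.1 and B.2, the maps $P$ and $F_j\circ R$ are constant along the integral curves of any field $\sum_ic_iF_i\circ R$ on $\Omega$. These curves are therefore straight lines, and they continue as long as the coefficients of $R$ stay in $\Delta$. Since $\Delta$ is convex, (B.1) follows.

The gradient of $\sigma_i\circ R$ is $F_i\circ R$ a.e., and hence everywhere on $\Omega$. Fix $\bar t\in\Delta$. Then $M=\{Y\in T:\sigma(R(Y))=\bar t\}$ is a compact $\mathcal C^1$ manifold with normal spaces $\nu(R(Y))$. By (B.1), $\Omega$ is homeomorphic to $M\times\Delta$, so it has finitely many components.

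Let $\Omega_0$ be a component and $M_0=M\cap\Omega_0$. Take any regular $G$ with $\|G\|<\rho$. At a maximizer $Y$ of $\langle G,\cdot\rangle$ on $M_0$, we have $G\in\nu(R(Y))$. By (B.1), the matrix $\sum_i\sigma_i(G)F_i(R(Y))$ belongs to $R(\Omega_0)$, and $G$ is obtained from it by a signed permutation of the coefficients. Thus finitely many smooth images of $R(\Omega_0)$ cover an open set. So $R(\Omega_0)$ is not null, and the area formula gives the last claim. ∎

### B.2 A center for each component of $\Omega$

**Lemma B.4.** *For each component $\Omega_0$ of $\Omega$, there is $X_0\in E$ such that*
$$Z=\{Y\in\Omega_0:Y-X_0\in\nu(R(Y))\}$$
*has positive measure.*

*Proof.* Put $J=\det\mathrm DR$. Choose a differentiability point $Y_0\in\Omega_0$ that is a Lebesgue point of $J$ and has $J(Y_0)\ne0$. Fix $\theta\in(2^{-1/(mn)},1)$ and set
$$\mathbb B=B(Y_0,r),\qquad\mathcal U=R(Y_0)+\mathrm DR(Y_0)B(0,\theta r).$$
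For small $r$, we have $\overline{\mathbb B}\subset\Omega_0$ and $R(\partial\mathbb B)\cap\mathcal U=\emptyset$. Brouwer's theorem gives $\mathcal U\subset R(\mathbb B)$, and the Lebesgue point property gives $\int_{\mathbb B}|J|<2\operatorname{vol}\mathcal U$. By the area formula, the set $\mathcal U_1$ of points of $\mathcal U$ with exactly one preimage in $\mathbb B$ has positive measure.

Define $x\in L^1(\mathcal U;E)$ by
$$x(G)=\sum_{Y\in\mathbb B,\ R(Y)=G}\operatorname{sign}(J(Y))\,P(Y).$$
For $\eta\in\mathcal C_c^\infty(\mathcal U;E)$, the map $\eta\circ R$ has compact support in $\mathbb B$. The Piola identity for Lipschitz maps states that $\operatorname{div}\big(\operatorname{adj}(\mathrm DR)\,\eta(R)\big)=J\,(\operatorname{div}\eta)(R)$ in distributions. Together with the area formula, it yields
$$\int_{\mathcal U}x\operatorname{div}\eta=\int_{\mathbb B}P\,J\,(\operatorname{div}\eta)(R)=-\int_{\mathbb B}\mathrm DP\operatorname{adj}(\mathrm DR)\,\eta(R).$$
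Thus $\mathrm Dx$ is the pushforward under $R$ of the measure with density $\mathrm DP\operatorname{adj}(\mathrm DR)$. The two factors are self-adjoint and commute, so this density is self-adjoint and annihilates every $F_i(R)$. Hence $x$ satisfies the hypotheses of Lemma A.3.

For a.e. $G\in\mathcal U_1$, the unique preimage $Y$ satisfies $P(Y)=\pm x(G)$. Pass to a subset of positive measure on which the sign and the constants of Lemma A.3 are fixed. On it, $Y=P(Y)+G\in X_0+\nu(G)$ for a fixed $X_0$. Therefore $R(Z)$ is not null. Since $R$ is Lipschitz, neither is $Z$. ∎

**Lemma B.5.** *In Lemma B.4, $Z=\Omega_0$.*

*Proof.* Translate so that $X_0=0$. For a block $\beta$, let $S_\beta(G)=\nu(G)\oplus E_\beta(G)$, and let $\Pi_\beta(G)$ be the orthogonal projector onto $S_\beta(G)^\perp$. Consider the locally Lipschitz map $\zeta_\beta(Y)=\Pi_\beta(R(Y))Y$ on $\Omega_0$. With $G=R(Y)$, its derivative is
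$$\mathrm D\zeta_\beta(Y)[\xi]=\Pi_\beta(G)\xi+\mathrm D\Pi_\beta(G)[\mathrm DR(Y)\xi]\,Y.\tag{B.2}$$

*Step 1: $\mathrm D\zeta_\beta$ annihilates $S_\beta(G)$ a.e.* A small perturbation of $G$ within $S_\beta(G)$ leaves $S_\beta(G)$ unchanged. Indeed, for $E_{ij}^\pm$ it changes the diagonal and one $2\times2$ block, which is symmetric up to the sign of a row. For $E_i$ it changes the diagonal and moves $u_i$ orthogonally to the other $u_j$. The claim now follows from (B.2) and Lemma B.2.

*Step 2: $\{\zeta_\beta=0\}$ and $Z$ differ by a null set.* Clearly $\zeta_\beta=0$ on $Z$. At almost every zero $Y$ of $\zeta_\beta$, the expression (B.2) vanishes for all $\xi$. For $\xi\in E_\alpha$ with $\alpha\ne\beta$, this reads
$$\xi=-\mathrm D\Pi_\beta(G)[\mathrm DR(Y)\xi]\,Y.$$
So $\mathrm DR(Y)$ is injective, hence bijective, on $E_\alpha$. Consequently, $\mathrm D\Pi_\beta(G)[\eta]Y\in E_\alpha$ for all $\eta\in E_\alpha$.

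For skew-symmetric $A,B$, equivariance gives $\Pi_\beta(e^{tA}Ge^{-tB})(e^{tA}Ye^{-tB})=0$. Differentiating at $t=0$, we obtain
$$AG-GB\in E_\alpha\ \Longrightarrow\ AY-YB\in E_\alpha\oplus S_\beta.\tag{B.3}$$
Choose bases in which $G=\operatorname{Diag}\sigma(G)$. For $i\le n$ and $k\ne i$, let $A=e_{ki}-e_{ik}\in\mathbb R^{m\times m}$, and let $B$ be its leading $n\times n$ block. Then $AG-GB$ lies in $E_{ik}^+$ if $k\le n$, and in $E_i$ if $k>n$.

- If $E_\beta=E_{ij}^\pm$, take $k\notin\{i,j\}$. The $(k,j)$ entry of $AY-YB$ equals $Y_{ij}$, and it vanishes by (B.3).
- If $E_\beta=E_i$, take $k\le n$. For $l>n$, the $(l,k)$ entry of $AY-YB$ equals $Y_{li}$, and it vanishes by (B.3).

In both cases the matrix $Y\in S_\beta$ has no component in $E_\beta$. Thus $Y\in Z$.

*Step 3: the indicator of $Z$ is constant.* Let $\mathcal V$ be a Lipschitz vector field with compact support in $\Omega_0$ and $\mathcal V(Y)\in S_\beta(R(Y))$. By Steps 1 and 2, as $\lambda\to\infty$,
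$$0=\int\operatorname{div}\big(e^{-\lambda\|\zeta_\beta\|^2}\mathcal V\big)=\int e^{-\lambda\|\zeta_\beta\|^2}\operatorname{div}\mathcal V\ \longrightarrow\ \int_Z\operatorname{div}\mathcal V.$$
Every smooth compactly supported field is a finite sum of such fields. Hence the indicator of $Z$ has zero distributional gradient on the connected set $\Omega_0$. Since $Z$ has positive measure and is relatively closed, $Z=\Omega_0$. ∎

### B.3 A common center

Choose a center for each component of $\Omega$, and let $X_1,\dots,X_q$ be the distinct matrices obtained. Define the relatively closed sets
$$Z_j=\{Y\in T\setminus C:Y-X_j\in\nu(R(Y))\}.$$
They cover $\Omega$. However, $\Omega$ need not be dense in $T\setminus C$, so a further argument is required.

**Lemma B.6.** *The sets $Z_j$ cover $T\setminus C$.*

*Proof.* Suppose that the open set $\mathcal O=(T\setminus C)\setminus\bigcup_jZ_j$ is nonempty. Define the *type* of $G$ as $\{i:\sigma_i(G)>\sigma_{i+1}(G)\}$, where $\sigma_{n+1}=0$. Small perturbations can only enlarge the type. Choose a type $\tau$ that is maximal among those of $R$ on $\mathcal O$. The subset $\mathcal O_\tau\subset\mathcal O$ on which it occurs is open.

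Since $\mathcal O\cap\Omega=\emptyset$, the matrices of type $\tau$ form a smooth rotation invariant manifold of positive codimension. Let $L(G)\subset\nu(G)$ be its normal space. On $\mathcal O_\tau$, the range of $\mathrm DR$ is tangent to this manifold. By self-adjointness, $\mathrm DR$ annihilates $L(R)$.

Fix $Y\in\mathcal O_\tau$, put $G=R(Y)$, and choose $0\ne\xi\in L(G)$. The set
$$I=\{t\in\mathbb R:Y+t\xi\in T,\ R(Y+t\xi)=G\}$$
contains $0$ and is closed, because $\|G\|<\rho$. For $t\in I$ we have $Y+t\xi\in\mathcal O_\tau$, because $\xi\in\nu(G)$.

Apply Lemma A.1 to $R$ and the field whose value at $Y'$ is the orthogonal projection of $\xi$ onto $L(R(Y'))$. Along the integral curve through $Y+t\xi$, the residual stays equal to $G$, so the velocity stays equal to $\xi$. Hence $I$ is also open, and $I=\mathbb R$. This contradicts the boundedness of $T$. ∎

**Lemma B.7.** *The set $T\setminus C$ is connected.*

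*Proof.* Suppose that $E\setminus C$ has a bounded component $\mathcal H$. For small $r\in(0,\rho)$, the set $\mathcal H_r=\{Y\in\mathcal H:d(Y)\ge r\}$ is nonempty and compact. Fix a regular $G$ with $\|G\|=r$, and let $Y$ minimize $\langle G,\cdot\rangle$ on $\mathcal H_r$. Then $d(Y)=r$, and the multiplier rule gives $R(Y)=G$.

Since $n\ge2$, there is $t\ne\sigma(G)$ close to $\sigma(G)$ with $\|t\|=r$. By (B.1), the point $P(Y)+\sum_it_iF_i(G)$ lies in $\mathcal H_r$. By the Cauchy–Schwarz inequality it has a smaller value of $\langle G,\cdot\rangle$, a contradiction.

Thus $E\setminus C$ and $T$ are connected open sets whose union is $E$. Their intersection is connected by the Mayer–Vietoris sequence. ∎

**Proposition B.8.** *A translate of $C$ is rotation invariant.*

*Proof.* For $j\ne l$, we have $Z_j\cap Z_l\subset X_j+\Gamma_{X_l-X_j}$. By Lemmas A.2 and B.7, removing these finitely many sets of codimension at least two from $T\setminus C$ leaves a dense connected set. On it, the $Z_j$ form a finite disjoint closed cover. One of them therefore contains it, and hence equals $T\setminus C$.

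Translate the corresponding center to the origin. Then $\nabla(d^2/2)(Y)=R(Y)$ is orthogonal to $\mathcal T(Y)$ for every $Y\in T$. So $d$ is constant along each curve $t\mapsto e^{tA}Ye^{-tB}$ that starts in $T$. ∎

### B.4 Proof of (1)⇒(2) in Theorem 3.2

We may assume that $C$ is rotation invariant. It is then the union of the orbits of $\operatorname{Diag}x$ over the $W$-invariant compact set $K=\{x:\operatorname{Diag}x\in C\}$.

*The components of $K$ are convex.* Let $\operatorname{Diag}y\in T$. The residual $R(\operatorname{Diag}y)$ lies in $\nu(\operatorname{Diag}y)$. It is therefore diagonal when $\operatorname{Diag}y$ is regular, and by continuity always. Write it as $\operatorname{Diag}r(y)$. Then $r$ is the Lipschitz gradient of $d_K^2/2$, where $d_K$ is the distance to $K$.

At a differentiability point, the range of the symmetric matrix $I-\mathrm Dr(y)$ consists of tangent vectors to $K$. By the first part of Lemma B.1, $\mathrm Dr(y)$ is thus the identity on the subspace
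$$L_y=\{(\varphi(r_1(y)),\dots,\varphi(r_n(y))):\varphi\text{ odd}\}.$$
Only finitely many subspaces occur as $L_y$. On the set where $L_y=L$, the map $r$ takes values in $L$, so the range of $\mathrm Dr$ lies in $L$ a.e. there. Hence $\mathrm Dr$ is a.e. an orthogonal projector.

It follows that $d_K^2$ is convex on small balls around points of $K$, so $K$ is locally convex. By compactness it has finitely many components. Each is convex by the Tietze–Nakajima theorem, which states that closed, connected, locally convex subsets of $\mathbb R^n$ are convex.

The connected set $\hat\sigma(C)$ lies in a single component $Q$. Therefore $K=\bigcup_{w\in W}wQ$, these copies are equal or disjoint, and the orbits through $\operatorname{Diag}Q$ make up $C$.

*$Q$ is an admissible polytope.* Let $g\in\mathbb R^n$ be small, with distinct nonzero absolute entries, and let $x$ maximize $\langle g,\cdot\rangle$ on $Q$. Then $x$ is the nearest point of $K$ to $x+g$, so
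$$\operatorname{Diag}g\in N(\operatorname{Diag}x).\tag{B.4}$$
By (B.1), the same inclusion holds for every $g'$ with the same signs and the same ordering of absolute entries as $g$. Since $Q$ is convex, $x$ maximizes all these $\langle g',\cdot\rangle$ on $Q$.

The support function of $Q$ is thus linear on each chamber cut out by the hyperplanes $g_i=0$ and $g_i=\pm g_j$. So $Q$ is a polytope, and the normal cone of each edge lies in one of these hyperplanes. Each edge is therefore parallel to some $e_i$ or $e_i\pm e_j$. ∎

## Appendix C. Sufficiency and failure of the projected method

### C.1 The remaining implications of Theorem 3.2

**(2)⇒(3).** Take $X_0=0$. The connected set $\hat\sigma(C)$ lies in one of the copies $wQ$, which we rename $Q$. Write $Y=U\operatorname{Diag}(y)V^\top$ with rotations $U,V$ and $y=\hat\sigma(Y)$. Let $x$ be the Euclidean projection of $y$ onto $Q$, and put $X=U\operatorname{Diag}(x)V^\top\in C$.

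The tangent cone of $Q$ at $x$ is generated by vectors $\alpha$ of the form $\pm e_i$ or $\pm e_i\pm e_j$. For such $\alpha$ and any odd nondecreasing $\varphi$ acting entrywise, $\langle y-x,\alpha\rangle\le0$ implies $\langle\varphi(y-x),\alpha\rangle\le0$. Hence $x$ minimizes $x'\mapsto\sum_i\vartheta(y_i-x_i')$ on $Q$ for every even convex $\vartheta\in\mathcal C^1$. Approximating $\vartheta=(|\cdot|-t)_+$ gives $|y-x|\prec_w|y-x'|$ for all $x'\in Q$. With (A.4), we obtain
$$\sigma(Y-X)\prec_w|y-\hat\sigma(X')|\prec_w\sigma(Y-X')\qquad(X'\in C).$$
So $X$ is nearest in every orthogonally invariant norm. By strict convexity of $\|\cdot\|^2$, any other Euclidean projection has the same residual singular values.

**(3)⇒(4).** Let $X\in P(Y^k)$ and $X'\in C$. The Ky Fan norms give $\sigma(Y^k-X)\prec_w\sigma(Y^k-X')$, so $X$ solves (2.1). The optimal value is finite. If $X'$ also solves (2.1), strict convexity gives equal residual singular values, and therefore $X'\in P(Y^k)$. This argument applies to every closed set.

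**(4)⇒(1).** Let $\psi(G)\in N(X)$, and put $Y=X+\gamma\psi(G)$ with $\gamma$ small. Then $P(Y)=X$, so $X$ minimizes $\Phi((\cdot-Y)/\gamma)$ on $C$. The gradient of this function at $X$ is $-G/\gamma$. Hence $G\in N(X)$. ∎

**The sets $C_Q$ are prox-regular.** Compactness and connectedness are clear. Let $K=\bigcup_wwQ$, and let $d(Y)$ be less than half the smallest distance between distinct copies of $Q$; if there is only one copy, no restriction is needed.

A nearest point $X$ is also nearest within its own orbit, so $Y\in\nu(X)$. Thus $Y=U\operatorname{Diag}(y)V^\top$ and $X=U\operatorname{Diag}(x)V^\top$ for some rotations $U,V$, with $y=\hat\sigma(Y)$. Here $x$ is the unique nearest point of $K$ to $y$, so it is fixed by every $w\in W$ that fixes $y$.

Consequently $x=\varphi(y)$ for an odd $\varphi$, and $X=\varphi(Y)$ is determined by $Y$. The only exception is $m=n$ with $\operatorname{rank}Y=n-1$. There the additional term $x_nu_nv_n^\top$ is determined by $\det U=\det V=1$. Hence the projection is unique near $C_Q$.

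### C.2 Proof of Corollary 3.3

Points are admissible polytopes, which gives sufficiency. Conversely, the normal cones of a manifold without boundary are subspaces. In (B.4), both $g$ and $-g$ are therefore normal to $Q$ at $x$, so $\langle g,\cdot\rangle$ is constant on $Q$. This holds for an open set of $g$, so $Q$ is a point. ∎

### C.3 Proof of Theorem 4.1

By Theorem 3.2, there are $\bar X\in C$ and $G\notin N(\bar X)$ with $H=\psi(G)\in N(\bar X)$. Fix $b\in(\sigma_1(H),1)$. Let $\bar h=h$ on $[-b,b]$, and let $\bar h(t)=h(b)+h'(b)(|t|-b)+(|t|-b)^2$ elsewhere. Put $\bar\Phi=\sum_i\bar h\circ\sigma_i$ and
$$f(X)=\tfrac1{2c}\,\bar\Phi\big(2c(X-\bar X)-H\big).$$
By [5, Lemma 3.1], $f$ is strongly convex and $\mathcal C^1$. If $h'$ is locally Lipschitz, then $\bar h^*$ and hence $\bar\Phi^*$ are strongly convex, so $f$ is Lipschitz smooth. Since $-\nabla f(\bar X)=G$, the point $\bar X$ is not stationary.

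Write $e^k=X^k-\bar X$, and suppose $2c\|e^k\|<b-\sigma_1(H)$. Then $\psi(\nabla f(X^k))=2ce^k-H$, and so
$$Y^k=\bar X+\gamma_kH+(1-2c\gamma_k)e^k.$$
The normals $\gamma_kH\in N(\bar X)$ and $Y^k-X^{k+1}\in N(X^{k+1})$ both have norm at most $\gamma_k\sqrt n$. Adding (A.1) for these two normals gives
$$\langle e^{k+1}-(1-2c\gamma_k)e^k,\ e^{k+1}\rangle\le c\gamma_k\|e^{k+1}\|^2.$$
Therefore
$$\|e^{k+1}\|\le\frac{1-2c\gamma_k}{1-c\gamma_k}\|e^k\|\le(1-c\gamma_k)\|e^k\|.$$
In particular, the iterates remain in the neighborhood, and the claim follows by induction. ∎

## Appendix D. Proof of Theorem 4.2

The projection is unique a.e., where it equals the gradient of the convex function $(\|\cdot\|^2-d^2)/2$. Hence $P$ and $R=\mathrm{id}-P$ are locally bounded and locally of bounded variation. Write the diffuse part of $\mathrm DP$ as $M\mu$, with $\mu$ a nonnegative measure and $M$ an operator-valued density.

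For $F\in\mathcal C^1(E)$, the chain rule [19, Theorem 3.96] gives
$$\mathrm D(F\circ R)=\nabla F(R)\,\mathrm dY-M^*\nabla F(\tilde R)\,\mu+\big(F(R^+)-F(R^-)\big)\,\mathbf n\,\mathcal H^{mn-1}|_{\mathcal J}.$$
Here $\tilde R$ is the approximate limit, $\mathcal J$ is the jump set, $\mathbf n$ is its normal and $R^\pm$ are the traces. The last two terms are mutually singular. Thus $\mathrm D(F\circ R)=\nabla F(R)\,\mathrm dY$ if and only if
$$M^*\nabla F(\tilde R)=0\ \ \mu\text{-a.e.},\qquad F(R^+)=F(R^-)\ \ \mathcal H^{mn-1}\text{-a.e. on }\mathcal J.\tag{D.1}$$

*The given reference function satisfies (D.1).* Let $\delta$ be the distance to $C$ in the spectral norm, and put $F_\gamma=\Phi(\cdot/\gamma)$. At a point with a unique projection, the hypothesis gives $F_\gamma(R(Y))<\infty$ for all $\gamma>\delta(Y)$. Hence $\sigma_1(R(Y))=\delta(Y)$. Since $\delta$ is continuous, the same identity holds for $\tilde R$ and $R^\pm$. On the open set $\{\delta<\gamma\}$, the map $R$ therefore takes values locally in a compact subset of $\gamma\mathbb U$, where $F_\gamma$ is $\mathcal C^1$.

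For points $Y,Y'$ of this open set with unique projections, optimality gives
$$F_\gamma(R(Y'))\le F_\gamma(Y'-P(Y)),$$
with equality at $Y'=Y$. So $F_\gamma\circ R$ agrees a.e. with a locally Lipschitz function whose gradient is $\nabla F_\gamma(R)$. Consequently (D.1) holds for $F_\gamma$ on $\{\delta<\gamma\}$. Taking rational $\gamma$ and using continuity, we obtain, outside the exceptional sets of (D.1) and for all $0<t<1/\delta$,
$$M^*h'(t\tilde R)=0,\qquad\sum_ih(t\sigma_i(R^+))=\sum_ih(t\sigma_i(R^-)).\tag{D.2}$$

*Every invariant function satisfies (D.1).* For $s_1>\dots>s_k>0$, the functions $t\mapsto h'(ts_j)$ are linearly independent on $(0,1/s_1)$. Indeed, letting $t\uparrow1/s_1$ in a linear relation shows that the first coefficient vanishes. Analyticity extends the remaining relation to $(0,1/s_2)$, and the argument repeats.

The first identity in (D.2) thus gives $M^*\varphi(\tilde R)=0$ for all odd $\varphi$. Differentiating the second in $t$ gives $\sigma(R^+)=\sigma(R^-)$. The gradient at $G$ of an orthogonally invariant $\mathcal C^1$ function has the form $\varphi(G)$ for some odd $\varphi$. Hence (D.1) holds for every such function.

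*Conclusion.* Let $\|\cdot\|_\diamond$ be an orthogonally invariant norm, with distance function $d_\diamond$ to $C$. Its radial mollifications $F$ are invariant, and their gradients lie in the dual unit ball. By (D.1), each $F\circ R$ agrees a.e. with a function that is $1$-Lipschitz for $\|\cdot\|_\diamond$. Passing to the limit, so does $\|R\|_\diamond$. This Lipschitz function vanishes on $C$, since $\|R\|=d$. Therefore $\|R\|_\diamond\le d_\diamond$ a.e.

Finally, let $Y\in E$ and $X\in P(Y)$. For $0<t<1$, the point $Y_t=X+t(Y-X)$ has the unique projection $X$, so the projections of points tending to $Y_t$ converge to $X$. It follows that $t\|Y-X\|_\diamond\le d_\diamond(Y_t)$. Letting $t\uparrow1$ proves (3), and (4) follows as in Appendix C.1. ∎
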